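# When is a binary instrument complete? Identification with reflected diffusion regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under mean independence, a binary instrument cannot identify a nonparametric regression on a continuous regressor. This paper shows that it can when it is assigned repeatedly and the regressor is persistent. The regressors and a latent state of any finite dimension follow a nondegenerate diffusion with unknown Lipschitz coefficients, reflected in a cube. An exogenous binary instrument shifts the drift of the regressors by an amount that depends only on the latent state. Our results concern an unbounded horizon and hold for all but countably many period lengths. With one regressor, the history of the instrument is complete whenever the distribution of the shift is not symmetric about zero, so a nonzero mean suffices. With any number of regressors, constant shifts, and no latent state, one binary instrument is complete for all drifts and volatilities if and only if the shifts are nonzero and distinct in absolute value. In both cases, Tikhonov regularization consistently estimates a smooth structural function. With one regressor, positive shifts, and a randomized period length, the average structural function of a nonseparable model is also identified.

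**Keywords:** completeness, binary instrument, nonparametric IV regression, reflected diffusion, average structural function, Tikhonov regularization.

**JEL Classifications:** C14, C26, C33

## 1 Introduction

The nonparametric IV regression reduces to a linear equation

$$K\varphi=r,$$

in which $K$ takes conditional expectations given the instrument. The structural function $\varphi$ is identified when $K$ is injective, a property known as completeness. Completeness is much stronger than relevance, and it cannot be tested in general (Canay, Santos, and Shaikh, 2013). It always fails when the regressor is continuous and the instrument is binary.¹

Babii and Florens (2020) ask what can be learned without it. They show that the Tikhonov estimator converges to the best approximation of $\varphi$ in $\mathcal N(K)^\perp$. For a discrete instrument, this space is spanned by the conditional densities of the regressor, and their Example 2.4 notes that many instrument values may be enough to recover $\varphi$. Whether the span is large enough remains an assumption about an unknown operator.

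A binary instrument assigned in each of $T$ periods has $2^T$ histories. The model is nonidentified for every $T$, and we ask whether its best approximations converge to $\varphi$. We consider regressors that follow a nondegenerate reflected diffusion in a cube, jointly with a latent state. The instrument shifts their drift by an amount that may depend on the latent state. No functional form is imposed on the baseline drift or on the volatility. We exclude a countable set of period lengths.

Our first contribution is to show that, in this class, completeness follows from conditions as simple as the rank condition of the linear model.

- With one regressor, a nonzero mean first-stage effect is enough. The effect may be arbitrarily small and may change sign with the latent state.
- With many regressors, constant effects, and no latent state, a single binary instrument is enough if its effects are nonzero and differ in absolute value. This condition is sharp.

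Our second contribution concerns nonseparable outcomes. With one regressor, a positive first-stage effect, and a randomized period length, the binary instrument identifies the average structural function at almost every treatment level. The outcome may depend arbitrarily on a multidimensional latent state. The usual routes to this function require large instrument support (Imbens and Newey, 2009) or scalar unobservables that enter monotonically (Torgovitsky, 2015; D'Haultfoeuille and Février, 2015).²

The closest earlier work is linear. Barnichon and Mesters (2020) use lags of one shock as instruments. Thams, Søndergaard, Weichwald, and Peters (2024) show that lags of a scalar instrument generically identify several coefficients in a vector autoregression. For a scalar linear Gaussian first stage, completeness of the history follows from the exponential-family argument. We know of no earlier completeness result for a binary instrument with unknown nonlinear dynamics.

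The proof has three steps.

1. Responses to spells of one fixed length determine responses to spells of any length.
2. Responses to the values 0 and 1 then determine responses to any real value of the instrument. Very large values applied for very short times push the regressor while leaving the latent state fixed.
3. Alternating pushes of decreasing size against the two bounds bring units with different positive first-stage effects to the same treatment level.

Thus the response to a weak binary encouragement determines the result of an ideal experiment.³

The paper proceeds as follows. Section 2 states the completeness theorems. Section 3 gives a risk bound and a test. Section 4 gives counterexamples, Section 5 treats nonseparable models, and Section 6 concludes. Proofs are in Appendix A.1, and Appendices B.1 and B.2 collect the analytic tools.

¹ Known sufficient conditions use exponential families (Newey and Powell, 2003), additive first stages with large support (D'Haultfoeuille, 2011), or perturbations of complete families (Hu and Shiu, 2018). Andrews (2017) gives genericity results.

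² Dunker, Florens, Hohage, Johannes, and Mammen (2014) study binary instruments under full independence of the error. See also Pennig, Mogensen, and Kilbertus (2026) on instruments for continuous-time processes.

³ The first step is an infinite-dimensional form of the sampling argument of Kalman, Ho, and Narendra (1963). It is related to the aliasing problem in Phillips (1973) and Hansen and Scheinkman (1995). The third step is the demagnetization procedure from the theory of hysteresis; see Brokate and Sprekels (1996). Control of diffusions through their drift is studied, for example, by Duprez and Lissy (2022). We need only the linear span of the reachable distributions.

## 2 Identification

### 2.1 The model

The state $S(\tau)=(Z(\tau),\xi(\tau))$ takes values in $\mathcal S=[0,1]^p\times[0,1]^d$. Here $Z$ is the vector of regressors and $\xi$ is latent, with $d=0$ allowed. Time is divided into periods of length $\Delta>0$. During period $t\ge1$ the instrument equals $W_t\in\{0,1\}^q$ and

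$$dS(\tau)=\left\{b(S(\tau))+\begin{pmatrix}\Gamma(\xi(\tau))W_t\\0\end{pmatrix}\right\}d\tau+\sigma(S(\tau))\,dB(\tau)+dR(\tau).\tag{2.1}$$

The process $B$ is a Brownian motion in $\mathbf R^{p+d}$, and $\Gamma$ is a $p\times q$ matrix of first-stage effects. The term $R$ is the normal reflection that keeps each coordinate in $[0,1]$.

**Assumption 2.1.** *(i) The functions $b,\sigma,\Gamma$ are Lipschitz. The matrix $a=\sigma\sigma^\top$ is positive definite on $\mathcal S$, and $a_{ij}(s)=0$ whenever $i\ne j$ and $s_i\in\{0,1\}$. (ii) $S(0)$ has a bounded density $\mu$. (iii) $S(0)$, $B$, and $(W_t)_{t\ge1}$ are independent, and every finite history of the instrument has positive probability.*

The last part of (i) restricts the correlation of the shocks only on the boundary. Stationarity is not required.

Write $S_t=(Z_t,\xi_t)=S(t\Delta)$ and $W^t=(W_1,\dots,W_t)$. We observe $(Y_t,Z_t,W_t)$ for $t\ge1$, where

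$$Y_t=\varphi(Z_t)+\delta_t+U_t,\qquad \mathbb E[U_t|W^t]=0.\tag{2.2}$$

Here $\varphi\in L_2([0,1]^p)$, and the $\delta_t$ are unrestricted time effects.

**Example 2.1** (Repeated encouragement). *Let $Z$ be a savings rate, and let $W_t$ indicate a randomly assigned reminder. The latent state $\xi$ evolves autonomously. It affects the drift of savings, their volatility, and the response to reminders. The error $U_t$ may be any centered function of $\xi_t$ and the past shocks.*

Because of the time effects, only comparisons across histories at the same date are informative, and $\varphi$ can be identified at most up to a constant. We call the instrument *complete* if, for every $\phi\in L_2([0,1]^p)$,

$$\mathbb E[\phi(Z_t)|W^t]\text{ is nonrandom for all }t\ge1\implies\phi\text{ is constant a.e.}\tag{2.3}$$

This implies the usual formulation, in which a zero conditional mean forces $\phi=0$.

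For $v\in\mathbf R^q$, consider the generator

$$L_v=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla+(\Gamma v)\cdot\nabla_z$$

on $L_2(\mathcal S)$ with Neumann boundary conditions. Its spectrum is discrete. Let $\Lambda$ be the union of the spectra of $L_w$ over $w\in\{0,1\}^q$. We call $\Delta$ *aliased* if $e^{\Delta\lambda}=e^{\Delta\lambda'}$ for two distinct $\lambda,\lambda'\in\Lambda$.

**Assumption 2.2.** *The period length $\Delta$ is not aliased.*

Since $\Lambda$ is countable, at most countably many values of $\Delta$ are aliased. None is aliased if $\Lambda$ is real. This is the case when $p=1$ and $d=0$, because each $L_w$ is then a Sturm–Liouville operator.

### 2.2 One regressor

When $p=q=1$, write $\gamma$ for $\Gamma$.

**Theorem 2.1.** *Let $p=q=1$ and $d\ge0$, and suppose that Assumptions 2.1 and 2.2 hold. If the distribution of $\gamma(\xi_0)$ is not symmetric about zero, then the instrument is complete. In particular, it is complete if $\mathbb E\gamma(\xi_0)\neq0$.*

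The regressor alone need not be Markov. The theorem allows for defiers and for units that do not respond.

**Remark 2.1.** The theorem covers effects of the form $c(z)\gamma(\xi)$, where $c>0$ is twice continuously differentiable. Put $H(z)=\int_0^zc^{-1}/\int_0^1c^{-1}$. By Itô's formula, $(H(Z),\xi)$ satisfies Assumption 2.1 with an effect proportional to $\gamma$.

### 2.3 Several regressors

Now let $\Gamma$ be constant. The following condition replaces the rank condition and can hold with $q=1$ for any $p$.

**Assumption 2.3.** *No row of $\Gamma$ is zero, and no two rows are equal up to sign.*

Under this assumption, for $v$ outside finitely many hyperplanes, the entries of $c=\Gamma v$ are nonzero and distinct in absolute value. Fix such a $v$ and order the regressors so that $\ell_i=1/|c_i|$ is increasing. Put $x_i=\ell_iz_i$ if $c_i>0$ and $x_i=\ell_i(1-z_i)$ if $c_i<0$. With $x_0=\ell_0=0$, define

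$$G=\{z:\ 0<x_i-x_{i-1}<\ell_i-\ell_{i-1},\ i=1,\dots,p\}.$$

This is a nonempty open subset of the cube.

**Theorem 2.2.** *Let $\Gamma$ be constant. Under Assumptions 2.1 and 2.2:*

*(i) If $\Gamma$ has rank $p$, the instrument is complete for any $d$.*

*(ii) If Assumption 2.3 holds, then for any $d$, every $\phi$ satisfying the premise of (2.3) is constant a.e. on $G$.*

*(iii) If Assumption 2.3 holds and $d=0$, the instrument is complete.*

*Conversely, if Assumption 2.3 fails, then completeness fails for $b=0$, $\sigma=I$, $\mu=1$, and every $\Delta$.*

**Example 2.2** (Two regressors, one instrument). *Let $\Gamma=(2,1)^\top$. Without a latent state, $\varphi$ is identified on the whole square, up to a constant. With a latent state, it is identified up to a constant at least on $G=\{0<z_1<1,\ 0<z_2-z_1/2<1/2\}$, which is half of the square.*

## 3 Nonasymptotic risk bounds

### 3.1 Tikhonov-regularized estimator

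We observe $n\ge2$ i.i.d. units for $T$ periods. Let $\mathcal E$ be the space of functions with integral zero in a Sobolev space $H^k([0,1]^p)$, $k>p/2$. Its norm satisfies $\|\phi\|_\infty\le\kappa\|\phi\|$ for a constant $\kappa$. Index coordinates by pairs $(t,w^t)$ with $1\le t\le T$, and put

$$K_T\phi=\left(2^{-t/2}\operatorname{Cov}(\phi(Z_t),\mathbf 1\{W^t=w^t\})\right),\qquad r_T=\left(2^{-t/2}\operatorname{Cov}(Y_t,\mathbf 1\{W^t=w^t\})\right).$$

Then $K_T\varphi=r_T$. Let $\hat K$ and $\hat r$ be the corresponding unbiased sample covariances, and let

$$\hat\varphi=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r.$$

The estimator uses no knowledge of $b,\sigma,\Gamma$, or $d$.

Since $K_T$ has finite rank, this is a nonidentified model in the sense of Babii and Florens (2020). Let $\varphi_1^T$ be the best approximation, that is, the projection of $\varphi$ on $\mathcal N(K_T)^\perp$. Define

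$$\beta(\alpha,T)=\alpha\langle(\alpha I+K_T^*K_T)^{-1}\varphi,\varphi\rangle.$$

**Theorem 3.1.** *Suppose that (2.2) holds with $\varphi\in\mathcal E$ and $\sup_t\mathbb EU_t^2\le\varsigma^2$. Then*

$$\mathbb E\|\hat\varphi-\varphi\|^2\le\frac{3\varsigma^2}{2n\alpha}+\left(3+\frac{24\kappa^2}{n\alpha}\right)\beta(\alpha,T).$$

*Suppose also that the conditions of Theorem 2.1, 2.2(i), or 2.2(iii) hold. Then $\varphi_1^T\to\varphi$ as $T\to\infty$. Moreover, $\mathbb E\|\hat\varphi-\varphi\|_\infty^2\to0$ whenever $T_n\to\infty$, $\alpha_n\to0$, and $n\alpha_n\to\infty$.*

The inequality is a routine Tikhonov bound. The new content is that the limit is $\varphi$ itself. No source condition is needed, and $T_n$ may grow arbitrarily slowly.

### 3.2 Testing completeness

**Corollary 3.1.** *Let $p=q=1$, $\gamma\ge0$, and $\mu>0$ a.e., and suppose that Assumptions 2.1 and 2.2 hold. Then the instrument is incomplete if and only if $Z_t$ is independent of $W^t$ for every $t$. For $\epsilon\in(0,1)$, the test that rejects incompleteness when $\|\hat K\|^2>6\kappa^2/(n\epsilon)$ has level $\epsilon$. If $T_n\to\infty$, its power tends to one at every complete model in this class.*

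Within this class, a test of relevance is therefore a test of completeness. The impossibility result of Canay, Santos, and Shaikh (2013) does not apply, because the first stage is restricted.

## 4 Nonidentified cases

The following examples show that three restrictions in Theorem 2.1 cannot simply be dropped. Each holds for every $\Delta$.

**Example 4.1** (Symmetric effects). *Let $d=1$, $b=0$, $\sigma=I$, $\mu=1$, and $\gamma(1-\xi)=-\gamma(\xi)$. Given the instrument, $(Z,\xi)$ and $(1-Z,1-\xi)$ have the same law. Hence $\mathbb E[Z_t|W^t]=1/2$, and completeness fails.*

For the next two examples, let $\xi$ be a stationary reflected Brownian motion on $[0,1]$, independent of the instrument and of the process $X$ defined below. Let $j$ be a real zero of the Bessel function $J_0$. For every real $x$,

$$\mathbb E\cos\{j(x+\cos\pi\xi_t)\}=J_0(j)\cos(jx)=0.$$

**Example 4.2** (Unbounded regressor). *Let $dX=(W_t-X)d\tau+dB_1$ on $\mathbf R$, and let $Z=X+\cos\pi\xi$. The instrument shifts the drift of $Z$ by exactly one, yet $\mathbb E[\cos(jZ_t)|W^t]=0$.*

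**Example 4.3** (Effects without the product form). *Let $X$ be a reflected Brownian motion on $[0,1]$ with drift $W_t$ and a uniform initial law. Define $Z=H(X,\xi)$ by $\operatorname{logit}Z=\operatorname{logit}X+\cos\pi\xi$. The map $(x,\xi)\mapsto(H,\xi)$ is a smooth diffeomorphism of the square, and $\partial_\xi H$ vanishes on the boundary. By Itô's formula, $(Z,\xi)$ satisfies Assumption 2.1, except that the effect $\partial_xH>0$ depends on both coordinates. Here $\mathbb E[\cos(j\operatorname{logit}Z_t)|W^t]=0$.*

Thus even a strictly positive effect and infinitely many histories do not by themselves give completeness.

## 5 Linear functionals in nonseparable models

Replace (2.2) by

$$Y_t=g(Z_t,\xi_t)+\delta_t+U_t,\qquad\mathbb E[U_t|W^t]=0,\qquad g\in L_2(\mathcal S).\tag{5.1}$$

Treatment effects may now depend on the same latent state that drives selection and compliance. Past treatments may affect the outcome through $\xi$. The object of interest is the average structural function

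$$\mathrm{ASF}_t(z)=\delta_t+\mathbb E\,g(z,\xi_t).$$

Unlike in Section 2, the operator acting on $g$ is not observed. We must therefore compare models with different first stages.

**Theorem 5.1.** *Let $p=q=1$. Consider two models of the form (2.1) and (5.1), with the same instrument process and possibly different $d$. Suppose that both satisfy Assumption 2.1 with $\gamma>0$ a.e. Let $\Delta$ lie outside a countable set that depends only on the two triples $(b,\sigma,\gamma)$. If the models imply the same $\mathbb E[Y_t|W^t]$ for all $t\ge1$, then they imply the same $\mathrm{ASF}_t(z)$ for all $t\ge1$ and almost every $z$.*

*Consequently, suppose that $\Delta$ is observed and has an atomless distribution across units. Suppose also that these assumptions hold conditionally on $\Delta$, with $(b,\sigma,\gamma)$ not depending on $\Delta$. Then $\mathrm{ASF}_t$ is identified for almost every $\Delta$.*

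The distribution of $\Delta$ may be concentrated on an arbitrarily short interval. If $Y_t=g(Z_t,\xi_t)$, the theorem applies to $\mathbf 1\{Y_t\le y\}$ for every rational $y$. It then identifies the distribution of the potential outcome $g(z,\xi_t)$ for almost every $z$.

## 6 Conclusion

For the reflected diffusions studied here, a repeated binary instrument is complete under elementary conditions on its first-stage effects. The best approximations from finite horizons then converge to the structural function.

Three questions remain open. First, our argument extrapolates from small interventions to large ones and gives no rate for $\beta(\alpha,T)$. We expect the problem to be severely ill-posed. Second, we do not know whether aliased period lengths must be excluded. Third, with a latent state and $\operatorname{rank}\Gamma<p$, we have proved identification only on the sets $G$.

# APPENDIX

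## A.1 Proofs

We work with complex $L_2$ spaces. Put $P_w=e^{\Delta L_w}$. For each history $w^t$, including the empty one at $t=0$, put

$$M_{w^t}(f)=\langle P_{w_1}\cdots P_{w_t}f,\mu\rangle .$$

By Assumption 2.1 and Proposition B.1.1, $M_{w^t}(f)=\mathbb E[f(S_t)|W^t=w^t]$. In particular, the conditional density of $S_t$ is in $L_2$. Define the closed subspace

$$N=\{f\in L_2(\mathcal S):\ M_{w^t}(f)\text{ depends only on }t\}.$$

Since all histories have positive probability, the premise of (2.3) says that $\phi\in N$.

A *push* of size $v\in\mathbf R^q$ is the map

$$\Phi_v(z,\xi)=([z+\Gamma(\xi)v],\xi),$$

where $[\cdot]$ truncates each coordinate to $[0,1]$.

We will need several first stages at once. A *pool* is a finite collection of first stages with the same $p$ and $q$, each satisfying Assumption 2.1. Its state space is the disjoint union of their state spaces. The objects $L_v,P_w,\mu,\Phi_v$ are defined on each component separately. Then $M_{w^t}$, $N$, and aliasing are defined by the same formulas. The results of Appendix B hold for pools, since the operators are finite direct sums.

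**Proposition A.1.1.** *Suppose that $\Delta$ is not aliased for a pool. Then:*

*(i) $N$ is invariant under the Riesz projections of $L_0$, and its continuous elements are dense in it.*

*(ii) $M_{w^t}(f\circ\Phi)=M_{w^t}(f)$ for every continuous $f\in N$, every finite composition of pushes $\Phi$, and every history.*

*Proof.* Enlarge the pool by adding a copy of each component with $\Gamma=0$. This does not change $\Lambda$. Mark the objects of the enlarged pool with a bar, and put

$$V=\{F:\ \bar M_{w^t}(F)=0\text{ for all }t\ge0\text{ and all }w^t\}.$$

The subspace $V$ is closed and invariant under every $\bar P_w$. Since $\bar M_{w^t}(f,-f)=M_{w^t}(f)-M_{(0,\dots,0)}(f)$, we have $f\in N$ if and only if $(f,-f)\in V$.

*Step 1: the resolvents of $\bar L_w$ preserve $V$ for $w\in\{0,1\}^q$.*

Let $F\in V$ and $F'\perp V$. The function $\zeta\mapsto\langle(\zeta-\bar P_w)^{-1}F,F'\rangle$ vanishes for large $|\zeta|$ by the Neumann series. Since $\bar P_w$ is compact, its resolvent set is connected, so the function vanishes on all of it. Hence the Riesz projections of $\bar P_w$ at nonzero eigenvalues preserve $V$.

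Let $\bar\Pi_\lambda$ be the Riesz projection of $\bar L_w$ at an eigenvalue $\lambda$. On its finite-dimensional range, $\bar P_w$ has the single eigenvalue $e^{\Delta\lambda}$. On its kernel, the nonzero spectrum of $\bar P_w$ consists of the points $e^{\Delta\lambda'}$ for the other eigenvalues $\lambda'$ of $\bar L_w$. This is the spectral mapping theorem for analytic semigroups (Engel and Nagel, 2000, Corollary IV.3.12).

Because $\Delta$ is not aliased, $\bar\Pi_\lambda$ is therefore the Riesz projection of $\bar P_w$ at $e^{\Delta\lambda}$, and it preserves $V$. On its range,

$$\bar L_w-\lambda=\Delta^{-1}\log(e^{-\Delta\lambda}\bar P_w).$$

The logarithm of a unipotent matrix is a polynomial in that matrix. Thus $(\bar L_w-\lambda)^k\bar\Pi_\lambda F\in V$ for all $k\ge0$.

These vectors are the coefficients of the principal part of $(\zeta-\bar L_w)^{-1}F$ at $\lambda$. It follows that $\langle(\zeta-\bar L_w)^{-1}F,F'\rangle$ has no poles. By Proposition B.2.1 it vanishes identically.

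*Step 2: $e^{\tau\bar L_v}$ preserves $V$ for all $\tau>0$ and $v\in\mathbf R^q$.*

All the $\bar L_v$ have the same domain $\mathcal D$. For $F\in V\cap\mathcal D$ and $w\in\{0,1\}^q$, Step 1 gives

$$\bar L_wF=\lim_{\zeta\to+\infty}\zeta\{\zeta(\zeta-\bar L_w)^{-1}F-F\}\in V.$$

The operator $D_v=\bar L_v-\bar L_0$ is linear in $v$. Hence it maps $V\cap\mathcal D$ into $V$ for every $v\in\mathbf R^q$.

Put $Q=(\zeta-\bar L_0)^{-1}$, which maps $V$ into $V\cap\mathcal D$. By Proposition B.1.1, $\|D_vQ\|<1$ for all large real $\zeta$. For such $\zeta$,

$$(\zeta-\bar L_v)^{-1}=Q\sum_{k\ge0}(D_vQ)^k$$

preserves $V$. So does the strong limit $e^{\tau\bar L_v}=\lim_k(I-\tau\bar L_v/k)^{-k}$.

*Step 3: if $F\in V$ is continuous, then $F\circ\bar\Phi_v\in V$.*

On any component, start (2.1) at $(z,\xi)$, replace $W_t$ by $v/\varepsilon$, and run it for time $\varepsilon$. Each coordinate is the image of its driving path, without $R$, under the Skorokhod map on $[0,1]$. This map is Lipschitz in the uniform norm (Kruk, Lehoczky, Ramanan, and Shreve, 2007).

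The coefficients are bounded, so the expected supremum of $|\int b\,d\tau+\int\sigma\,dB|$ over $[0,\varepsilon]$ is $O(\sqrt\varepsilon)$. Hence

$$\mathbb E\sup_{\tau\le\varepsilon}|\xi(\tau)-\xi|=O(\sqrt\varepsilon).$$

Since $\Gamma$ is Lipschitz, the driving path of $Z$ is within $O(\sqrt\varepsilon)$ of $z+\Gamma(\xi)v\tau/\varepsilon$ in the same sense. The Skorokhod map sends this linear path to its truncation. Therefore $\mathbb E|S(\varepsilon)-\Phi_v(z,\xi)|=O(\sqrt\varepsilon)$, uniformly in the starting point.

It follows that $e^{\varepsilon\bar L_{v/\varepsilon}}F\to F\circ\bar\Phi_v$ uniformly. The limit is in $V$ by Step 2. It is continuous, so the argument can be iterated.

*Step 4: conclusion.*

Since $\bar L_0=L_0\oplus L_0$, Steps 1 and 2 applied to $(f,-f)$ show that $N$ is invariant under the Riesz projections of $L_0$ and under $e^{\tau L_0}$. The functions $e^{\tau L_0}f$ are continuous and converge to $f$ as $\tau\downarrow0$. This proves (i).

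Pushes act as the identity on the added copies, so Step 3 gives $(f\circ\Phi,-f)\in V$. Subtracting $(f,-f)$ proves (ii). □

The next lemma is a form of the classical description of the memory states of play operators (Brokate and Sprekels, 1996). Call $h:[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing and 1-Lipschitz, with $h(0)=0$.

**Lemma A.1.1.** *Let $h$ be admissible and $k\in\mathbf N$. There are real numbers $v_1,\dots,v_m$ with the following property. For every $\ell\in(0,k]$ and every starting point in $[0,\ell]$, the successive moves $x\mapsto\min\{\max(x+v_i,0),\ell\}$ end within $1/k$ of $h(\ell)$.*

*Proof.* For $j=0,\dots,k^2$, put $h_j=h(j/k)$ and $I_j=[-h_j,\ j/k-h_j]$. These intervals have length $j/k$, they increase with $j$, and $I_0=\{0\}$. Let a point $u$ visit the left and then the right endpoint of $I_j$, for $j=k^2,\dots,0$ in turn. Let the $v_i$ be the increments of $u$.

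Attach to the current $u$ and $x$ the window $[u-x,\ u-x+\ell]$. Each move translates the window by the smallest amount needed to contain the new $u$.

Choose $j<k^2$ with $j/k\le\ell\le(j+1)/k$. After $u$ crosses $I_{j+1}$ from left to right, we have $x=\ell$, so the window lies in $I_{j+1}$. It stays there because all later values of $u$ do. After $u$ crosses $I_j$, the window contains $I_j$, because its length is at least $j/k$. It never moves again.

At the end $u=0$, so the left endpoint $-x$ lies in $[-h_{j+1},-h_j]$. Thus $x$ and $h(\ell)$ both belong to $[h_j,h_{j+1}]$, an interval of length at most $1/k$. □

**Proof of Theorem 2.1.** Put $\ell=1/|\gamma(\xi)|$. Use the coordinate $x=\ell z$ where $\gamma>0$ and $x=\ell(1-z)$ where $\gamma<0$. In this coordinate, a push of size $v$ is the move in Lemma A.1.1. For admissible $h$, the compositions of pushes given by the lemma therefore converge pointwise, as $k\to\infty$, to

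$$\Psi_h(z,\xi)=\begin{cases}(h(\ell)/\ell,\ \xi),&\gamma(\xi)>0,\\(1-h(\ell)/\ell,\ \xi),&\gamma(\xi)<0,\\(z,\xi),&\gamma(\xi)=0.\end{cases}$$

By Proposition A.1.1(ii) and dominated convergence,

$$M_{w^t}(f\circ\Psi_h)=M_{w^t}(f)\quad\text{for all continuous }f\in N.\tag{A.1}$$

The sizes of the pushes do not depend on $\gamma$, so (A.1) also holds for pools.

From now on, evaluate $\gamma$ and $\ell$ at $\xi_0$. Since the law of $\gamma$ is not symmetric, there is a nonnegative $\eta\in C_c^1(0,\infty)$ for which the two numbers

$$m_\pm=\mathbb E[\eta(\ell)\mathbf 1\{\pm\gamma>0\}]$$

differ. Fix $\chi\in C_c^\infty(0,1)$. For all small $|\varepsilon|$ and all $y$ in the support of $\chi$, the function $h(\ell)=\ell\{y+\varepsilon\eta(\ell)\}$ is admissible.

Apply (A.1) at $t=0$, multiply by $\chi(y)$, integrate, and change variables. This gives

$$\mathbb E\int_0^1\left\{f(y,\xi_0)\mathbf 1_{\gamma>0}+f(1-y,\xi_0)\mathbf 1_{\gamma<0}\right\}\chi(y-\varepsilon\eta(\ell))\,dy=\mathbb E[f(S_0)\mathbf 1_{\gamma\ne0}]\int_0^1\chi .$$

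Both sides are continuous in $f\in L_2(\mathcal S)$, because $\mu$ is bounded. By Proposition A.1.1(i), the identity holds for all $f\in N$.

Take $f=\phi(z)\in N$ and differentiate at $\varepsilon=0$:

$$\int_0^1\{m_+\phi(y)+m_-\phi(1-y)\}\chi'(y)\,dy=0.$$

Since $\chi$ is arbitrary, $m_+\phi(y)+m_-\phi(1-y)$ is constant a.e. Replacing $y$ by $1-y$ and eliminating $\phi(1-y)$ shows that $(m_+^2-m_-^2)\phi$ is constant. The numbers $m_\pm$ are nonnegative and distinct, so $\phi$ is constant. □

**Proof of Theorem 2.2.** Call $z$ *reachable* if some sequence of compositions of pushes converges pointwise to the map $(z',\xi)\mapsto(z,\xi)$. For reachable $z$ and continuous $f\in N$, Proposition A.1.1(ii) gives

$$\mathbb Ef(z,\xi_0)=\mathbb Ef(S_0).\tag{A.2}$$

The map $f\mapsto\mathbb Ef(\cdot,\xi_0)$ is bounded from $L_2(\mathcal S)$ to $L_2([0,1]^p)$. By density, for every $f\in N$, (A.2) holds a.e. on any open set of reachable points.

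(i) Every $z$ is reachable. Push first with $\Gamma v_1=(-1,\dots,-1)^\top$ and then with $\Gamma v_2=z$.

(ii) Let $z\in G$. Let $h$ interpolate the points $(\ell_i,x_i)$, $i=0,\dots,p$, linearly, and be constant beyond $\ell_p$. By the definition of $G$, $h$ is admissible. Pushes along multiples of $v$ act on each $x_i\in[0,\ell_i]$ as the moves in Lemma A.1.1. Hence $z$ is reachable.

(iii) Since $d=0$, part (ii) shows that every element of $N$ is constant on $G$. Let $\phi\in N$, and let $\Pi_\lambda$ be a Riesz projection of $L_0$. Then $\Pi_\lambda\phi\in N$, so $u=L_0\Pi_\lambda\phi$ vanishes on $G$.

All the functions $(L_0-\lambda)^ku$ vanish on $G$, and they are zero for large $k$. If $u\neq0$, the last nonzero one is an eigenfunction that vanishes on an open set. This contradicts Proposition B.1.2. Thus $L_0\Pi_\lambda\phi=0$ for every $\lambda$, which forces $\Pi_\lambda\phi=0$ for $\lambda\ne0$.

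By Proposition B.2.1, $\phi=\Pi_0\phi$, so $L_0\phi=0$. Subtract from $\phi$ its value on $G$ and apply Proposition B.1.2 again. It follows that $\phi$ is constant.

For the converse, let $b=0$, $\sigma=I$, and $\mu=1$. If row $i$ of $\Gamma$ is zero, then $z_i\in N$. If rows $i$ and $j$ are equal, the two regressors have the same conditional law, so $z_i-z_j\in N$. If they are opposite, regressor $i$ has the conditional law of one minus regressor $j$, so $z_i+z_j\in N$. □

**Proof of Theorem 3.1.** An unbiased sample covariance is a U-statistic with kernel $\frac12(x-x')\otimes(y-y')$. For $\hat K$, the squared Hilbert–Schmidt norm of this kernel is at most $2\kappa^2$. For $\hat r-\hat K\varphi$, the kernel has mean zero and expected squared norm at most $\varsigma^2$.

A U-statistic of order two is an average of means of $\lfloor n/2\rfloor\ge n/3$ i.i.d. terms. By Jensen's inequality,

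$$\mathbb E\|\hat K-K_T\|^2\le6\kappa^2/n,\qquad\mathbb E\|\hat r-\hat K\varphi\|^2\le3\varsigma^2/n.\tag{A.3}$$

Decompose

$$\hat\varphi-\varphi=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*(\hat r-\hat K\varphi)-\alpha(\alpha I+\hat K^*\hat K)^{-1}\varphi=I_n-II_n.$$

Since $\|(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\|\le1/(2\sqrt\alpha)$, we have $\mathbb E\|I_n\|^2\le3\varsigma^2/(4n\alpha)$.

Next, write $\varphi=u+K_T^*\psi$, where

$$u=\alpha(\alpha I+K_T^*K_T)^{-1}\varphi,\qquad\psi=K_T(\alpha I+K_T^*K_T)^{-1}\varphi.$$

Then $\|u\|^2+\alpha\|\psi\|^2=\beta(\alpha,T)$ and

$$\|II_n\|\le\|u\|+\left(\tfrac12+\alpha^{-1/2}\|\hat K-K_T\|\right)\sqrt\alpha\,\|\psi\|.$$

By the Cauchy–Schwarz inequality and (A.3), $\mathbb E\|II_n\|^2\le\{3/2+12\kappa^2/(n\alpha)\}\beta(\alpha,T)$. The risk bound follows.

Under completeness, the spaces $\mathcal N(K_T)$ decrease to $\{0\}$, so $\varphi_1^T\to\varphi$. The function $\beta$ is nondecreasing in $\alpha$ and nonincreasing in $T$. By the spectral theorem, $\beta(\alpha,T)\to\|\varphi-\varphi_1^T\|^2$ as $\alpha\downarrow0$. Hence $\limsup_n\beta(\alpha_n,T_n)\le\|\varphi-\varphi_1^T\|^2$ for every $T$, and $\beta(\alpha_n,T_n)\to0$. □

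**Proof of Corollary 3.1.** If $\gamma\not\equiv0$, then $\mathbb E\gamma(\xi_0)>0$, and the instrument is complete by Theorem 2.1. In that case $K_T\ne0$ for some $T$, so independence fails. If $\gamma\equiv0$, the regressor is independent of the instrument, completeness fails, and $K_T=0$ for all $T$.

The level follows from (A.3) and Markov's inequality. The power statement follows from (A.3), since $\|K_T\|$ is nondecreasing in $T$. □

**Proof of Theorem 5.1.** Mark the second model with a prime. Pool the two first stages, and exclude the countably many $\Delta$ that are aliased for the pool. Equality of the conditional means gives $M_{w^t}(g,-g')=\delta_t'-\delta_t$ for $t\ge1$. Thus $(g,-g')\in N$.

Apply (A.1) with $h(\ell)=z\ell$. Since both first-stage effects are positive a.e., every continuous $(f,-f')\in N$ satisfies

$$\mathbb E[f(z,\xi_t)-f(S_t)|W^t]=\mathbb E[f'(z,\xi_t')-f'(S_t')|W^t].$$

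For each history, both sides are bounded linear maps into $L_2([0,1])$, as functions of $z$. By density, the identity holds for $(g,g')$ and almost every $z$. Adding $\mathbb E[Y_t|W^t]$ to both sides and averaging over $W^t$ gives $\mathrm{ASF}_t=\mathrm{ASF}_t'$.

For the second statement, two observationally equivalent models have the same conditional means for almost every $\Delta$. The countable exceptional set has probability zero. □

## B.1 Reflected diffusions

**Proposition B.1.1.** *Under Assumption 2.1(i), there is a self-adjoint operator $A\ge0$ on $L_2(\mathcal S)$, with $(I+A)^{-1}$ in a Schatten class, such that for each $v\in\mathbf R^q$:*

*(i) $L_v$ has the domain of $A$, and $\|(L_v+A)f\|\le C\|(I+A)^{1/2}f\|$.*

*(ii) For each $\theta<\pi$, there is a constant $C$ such that, for $|\arg\zeta|\le\theta$ and $|\zeta|$ large,*

$$\|(\zeta-L_v)^{-1}\|\le C|\zeta|^{-1},\qquad\|(I+A)^{1/2}(\zeta-L_v)^{-1}\|\le C|\zeta|^{-1/2}.$$

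*(iii) $L_v$ generates a compact analytic semigroup. It is the transition semigroup of (2.1) with $W_t$ replaced by $v$, and for $\tau>0$ it maps $L_2$ into continuous functions.*

*Proof.* We reduce the claims to standard facts on the torus $\mathbb T=(\mathbf R/2\mathbf Z)^{p+d}$. For $s\in[-1,1]^{p+d}$, put $\rho(s)=(|s_i|)_i$ and $\epsilon_i=\operatorname{sign}s_i$. Extend $a_{ij}$ as $\epsilon_i\epsilon_j\,a_{ij}\circ\rho$. Extend the $i$th drift coefficient by composing with $\rho$ and multiplying by $\epsilon_i$.

By the boundary condition on $a$, the extended matrix is Lipschitz and uniformly elliptic. The extended drift is bounded. The extended operator commutes with coordinate reflections, and its restriction to even functions is the Neumann operator $L_v$.

On $H^2(\mathbb T)$, the extended operator equals $-A$ plus a first-order operator with bounded coefficients, where $A=-\frac12\operatorname{div}(a\nabla)$. By the min–max principle, the eigenvalues of $A$ grow polynomially. This gives (i) and the Schatten property.

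The bounds in (ii) hold for $-A$ by the spectral theorem. They pass to $L_v$ through (i) and

$$(\zeta-L_v)^{-1}=(\zeta+A)^{-1}\{I-(L_v+A)(\zeta+A)^{-1}\}^{-1}.$$

This formula also puts the resolvent in a Schatten class. Hence the semigroup is analytic and compact.

For large $\zeta$, the resolvent maps $L_r(\mathbb T)$ into $W^{2,r}(\mathbb T)$ for $2\le r<\infty$ (Gilbarg and Trudinger, 2001, Chapter 9). Since $e^{\tau L_v}f$ is in the domain of every power of $L_v$, repeated Sobolev embedding shows that it is continuous.

Itô's formula for $W^{2,r}$ functions (Krylov, 1980, Section 2.10) identifies this resolvent with that of the diffusion on $\mathbb T$. By Tanaka's formula, the image of that diffusion under $\rho$ solves (2.1). The solution of (2.1) is unique, because the coefficients and the Skorokhod map are Lipschitz. □

We also use the following unique continuation theorem; see Hörmander (1985), Theorem 17.2.6.

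**Proposition B.1.2.** *Let $(a_{ij})$ be real, symmetric, Lipschitz, and uniformly elliptic on a connected open set. Let $u\in H^2_{\mathrm{loc}}$ be complex-valued, with $|\sum a_{ij}\partial_i\partial_ju|\le C(|u|+|\nabla u|)$. If $u$ vanishes on a nonempty open subset, then $u=0$.*

## B.2 Resolvents without poles

The next result is Keldysh's classical argument for the completeness of root vectors.

**Proposition B.2.1.** *Let $L=L_v$. If $F(\zeta)=\langle(\zeta-L)^{-1}f,g\rangle$ has no poles, then $F\equiv0$. In particular, if all Riesz projections of $L$ annihilate $f$, then $f=0$.*

*Proof.* Fix $\zeta_0$ in the resolvent set. The operator $Q=(\zeta_0-L)^{-1}$ is in a Schatten class of some integer order $r$, and

$$(\zeta-L)^{-1}=\{I+(\zeta-\zeta_0)Q\}^{-1}Q.$$

Let $D(\zeta)=\det_r\{I+(\zeta-\zeta_0)Q\}$ be the regularized determinant. By Carleman's inequality (Dunford and Schwartz, 1963, Section XI.9), both $D$ and $DF$ are entire and bounded by $\exp\{C(1+|\zeta|^r)\}$. An entire quotient of entire functions of finite order has finite order, so $F$ has finite order.

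By Proposition B.1.1(ii), $F(\zeta)=O(|\zeta|^{-1})$ outside any sector around the negative real axis. If the sector is narrow enough, the Phragmén–Lindelöf theorem shows that $F$ is bounded inside it as well. Liouville's theorem then gives $F\equiv0$.

For the last claim, take $g=f$ and use $\zeta F(\zeta)\to\|f\|^2$ as $\zeta\to+\infty$. □
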